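# Universal Trading against an Insider: Logarithmic Leverage Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal trader of V'yugin and Trunov competes with every continuous stationary strategy, even when the side information contains a future price. However, he reads that information too. We determine how far the result extends when only his competitor sees the future. The competitor holds at most one share, and his position is a $\lambda$-Lipschitz function of the next $k$ prices. We prove that an uninformed trader can match all such competitors with $1+\Theta(\lambda\log 2k)$ shares, and not with fewer. For $k=1$ the exact number is $1+\lambda$. We also bound the minimax regret against a competitor who sees the whole future, from above and from below. The lower bounds use a martingale that reports its own past through the timing of its jumps. A by-product is a martingale inequality of optimal order for anticipating integrands.

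## 1. Introduction

A trading algorithm is called universal if, on every price sequence, it earns asymptotically as much as any strategy from a given class. This approach goes back to Cover (1991).

V'yugin and Trunov (2012) considered one stock with prices $S_i\in[0,1]$ and signals $\mathbf x_i\in[0,1]$. From calibrated forecasts they built a one-share trader who is universal for all continuous strategies $D(\mathbf x_i)$ with $|D|\le1$. Against a strategy from a reproducing kernel Hilbert space (RKHS), his regret is $O(n^{3/4+\epsilon})$. The gradient method of Zinkevich (2003) lowers this to $O(\sqrt n)$.

In their Section 6, they point out that the guarantee holds even if the signal contains the next price. Their explanation is that a continuous function reacts too slowly to exploit such information. But their trader receives the same signal, as does the gradient method, so neither result tests this explanation. In this paper we test it by withholding the future prices from the universal trader.

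The value of inside information has been studied in stochastic models (Pikovsky and Karatzas, 1996) and in model-free pricing (Acciaio, Cox and Huesmann, 2016; Aksamit, Hou and Obłój, 2016). Closest to our setting are Dolinsky and Zouari (2019) and Bank, Dolinsky and Rásonyi (2021). Their investor sees a moving window of future prices and is restrained by transaction costs. Ours is restrained by continuity, and his gain has to be matched on every path. We know of no earlier bounds for this problem.

There are two traders. At step $i$, *Trader D*, the insider, holds
$$D_i=D(\mathbf x_i;S_i,\dots,S_{i+k-1})$$
shares and gains $D_i\Delta S_i$, where $\Delta S_i=S_i-S_{i-1}$. Let $\mathcal D(k,\lambda)$ be the class of continuous functions $D:[0,1]\times[0,1]^k\to[-1,1]$ such that
$$|D(\mathbf x;u)-D(\mathbf x;v)|\le\lambda\|u-v\|_\infty .$$
Averages, maxima and medians of future prices satisfy this condition with $\lambda=1$.

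*Trader M* holds $M_i$ shares and knows only $\mathbf x_1,\dots,\mathbf x_i$ and $S_0,\dots,S_{i-1}$. He may randomize. His strategy is *universal* for a class if, for all sequences of prices and signals and every $D$ in the class,
$$\liminf_{n\to\infty}\frac1n\sum_{i=1}^n(M_i-D_i)\Delta S_i\ge0\tag{1}$$
almost surely. Let $L(k,\lambda)$ be the infimum of those $L$ for which some strategy with $|M_i|\le L$ is universal for $\mathcal D(k,\lambda)$. The theorem of V'yugin and Trunov says that one share suffices when $\lambda=0$.

Our main result, Theorem 8 (Section 5), is that for all $\lambda>0$ and $k\ge1$,
$$L(1,\lambda)=1+\lambda,\qquad L(k,\lambda)=1+\Theta(\lambda\log 2k),$$
with absolute constants. So continuity alone gives no protection against an insider. A Lipschitz condition does, but no number of shares is enough for all $k$.

The two tools are a pathwise hedging inequality (Section 3) and an example showing that it cannot be improved (Section 4). In Section 6 we let the insider see the whole future. In Section 7 we show that the logarithm disappears for the Gaussian RKHS.

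## 2. Preliminaries

We write $\log$ for the binary logarithm. Lipschitz conditions refer to the norm $\|\cdot\|_\infty$. We set $S_0=1/2$, which has no effect on (1). The game is shown in Fig 1.

> **Trading protocol with an insider.**
> *Stock Market* fixes $\mathbf x_i,S_i\in[0,1]$ for all $i\ge1$.
> **FOR** $i=1,2,\dots$
> Both traders see $\mathbf x_i$. *Trader D* also sees $S_i,\dots,S_{i+k-1}$.
> The traders choose their positions $M_i$ and $D_i$.
> The price $S_i$ becomes public, and the traders gain $M_i\Delta S_i$ and $D_i\Delta S_i$.
> **ENDFOR**

*Figure 1: Trading protocol with an insider*

Summing the increments of $(S_i-1/2)^2$ gives the familiar profit from mean reversion (cf. Chakraborty and Kearns, 2011):
$$\sum_{i=1}^n(\Delta S_i)^2\le\sum_{i=1}^n(1-2S_{i-1})\Delta S_i+\frac14 .\tag{2}$$

We use exponential weights (see Cesa-Bianchi and Lugosi, 2006). Let countably many experts $\alpha$ have prior probabilities $\pi_\alpha$, positions $f_i^\alpha\in[-a,a]$ and cumulative gains $G_i^\alpha$. Let $f_i$ be the average of the $f_i^\alpha$ with weights proportional to $\pi_\alpha\exp(\eta G_{i-1}^\alpha)$. Hoeffding's lemma, applied at each step, yields
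$$\sum_{i=1}^nf_i\Delta S_i\ge\frac1\eta\ln\sum_\alpha\pi_\alpha e^{\eta G_n^\alpha}-\frac{\eta a^2}2\sum_{i=1}^n(\Delta S_i)^2 .\tag{3}$$

We also use the theorem of McShane (1934): a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. By truncation, a bound on its absolute value can be preserved.

For upper bounds it is enough to compete with one known insider.

**Lemma 1.** *Let $\mathcal D$ be a class of continuous functions on $[0,1]^{k+1}$. Suppose that for each $D\in\mathcal D$ some deterministic strategy with $|M_i|\le L$ satisfies (1) on all sequences. Then some deterministic strategy with $|M_i|\le L$ is universal for $\mathcal D$.*

*Proof.* Choose a uniformly dense sequence in $\mathcal D$, and take the corresponding strategies as experts with $\pi_j=2^{-j}$. On the steps $2^r\le i<2^{r+1}$ run exponential weights afresh with $\eta=2^{-r/2}$. By (3), the regret to each fixed expert is $O(\sqrt n)$. Inequality (1) passes to uniform limits in $D$. △

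For lower bounds we use random markets that are independent of the trader's randomization. If (1) fails almost surely on such a market, then by Fubini's theorem it fails on some fixed sequence.

## 3. Hedging an anticipating strategy

Consider a block of $N=2^h$ steps with price path $s=(s_0,\dots,s_N)\in[0,1]^{N+1}$, where $s_0$ is known at the start. Before step $i$ the trader is given a 1-Lipschitz function $F_i:[0,1]^{N+1}\to\mathbb R$. He cannot compute $F_i(s)$, since it depends on the future. Put
$$\bar s=(s_0,\dots,s_0),\qquad Q=\sum_{i=1}^N(\Delta s_i)^2 .$$

**Theorem 2.** *Let $B=220(h+1)$. There is a deterministic strategy $H_i$ such that, on every path,*
$$|H_i-F_i(\bar s)|\le B\quad\text{for all }i,\qquad\sum_{i=1}^N(F_i(s)-H_i)\Delta s_i\le BQ .\tag{4}$$

*Proof.* We describe the path at every precision (Lemma 3), bet on its descriptions (Proposition 4), and recover the cost of the bets by trading (Lemma 5).

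For an interval of steps $I=(a,b]$, let
$$\omega_I=\max_{a\le i\le b}s_i-\min_{a\le i\le b}s_i,\qquad\omega=\omega_{(0,N]} .$$
Sums over $I$ run over the dyadic intervals, which are obtained from $(0,N]$ by repeated halving. Each step lies in $h+1$ of them. The following code uses adaptive subdivision in the manner of Birman and Solomyak (1967).

**Lemma 3.** *Given $s_0$ and $\epsilon>0$, there is a binary prefix-free code in which the word assigned to $s$ has length at most*
$$1+\frac6\epsilon\sum_{I:\,\omega_I>\epsilon}\omega_I .$$
*This word determines a path $s^\epsilon\in[0,1]^{N+1}$ with $\|s^\epsilon-s\|_\infty\le3\epsilon/2$. If $\omega\le\epsilon$, then $s^\epsilon=\bar s$.*

*Proof.* Let $z_i=\lfloor(s_i-s_0)/\epsilon+1/2\rfloor$ and $s_0^\epsilon=s_0$. We process intervals recursively, starting with $(0,N]$. On entering $I=(a,b]$, the decoder knows $z_a$.

- If $\omega_I\le\epsilon$, write 0 and put $s_i^\epsilon=s_0+\epsilon z_a$ for all $i\in I$.
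- If $\omega_I>\epsilon$ and $b=a+1$, write 1 and the integer $z_b-z_a$. Put $s_b^\epsilon=s_0+\epsilon z_b$.
- Otherwise write 1 and the integer $z_c-z_a$, where $c=(a+b)/2$. Then process $(a,c]$ and $(c,b]$.

Finally, truncate $s^\epsilon$ to $[0,1]$. The error is at most $\epsilon+\epsilon/2$. The decoder recognizes the end of the word, so the code is prefix-free.

An integer $z$ is written with $|z|+2$ bits, using a sign and unary notation. An interval with $\omega_I>\epsilon$ thus accounts for at most $\omega_I/\epsilon+3$ bits for its integer, and two more for the initial bits of its halves. This is at most $6\omega_I/\epsilon$. Only the first bit of the word remains to be counted. △

The next step is chaining. It was turned into an online algorithm by Cesa-Bianchi and Lugosi (1999); see also Gaillard and Gerchinovitz (2015). Here we chain over the unknown path, and we let the set of scales change during the game. Put $\epsilon_m=2^{-m}$.

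**Proposition 4.** *Suppose that a finite set $A_i$ of positive integers is chosen before each step $i$. There is a strategy $P_i$ with $|P_i-F_i(\bar s)|\le5$ such that*
$$\sum_{i=1}^N(F_i(s)-P_i)\Delta s_i\le18\sum_I\omega_I^2+13\sum_{i=1}^N|A_i|(\Delta s_i)^2+5\rho,\tag{5}$$
*where*
$$\rho=\sum_{i=1}^N\ \sum_{m\notin A_i,\ \epsilon_m<\omega}\epsilon_m|\Delta s_i| .$$

*Proof.* Since $s^{\epsilon_0}=\bar s$, we have
$$F_i(s)=F_i(\bar s)+\sum_{m\ge1}f_i^m,\qquad f_i^m=F_i(s^{\epsilon_m})-F_i(s^{\epsilon_{m-1}}).$$
By Lemma 3, $|f_i^m|\le5\epsilon_m$, and $f_i^m=0$ if $\epsilon_m\ge\omega$.

An expert of level $m$ is a triple $(\sigma,u,v)$. Here $\sigma=\pm1$, and $u,v$ are the words of one path at precisions $\epsilon_m,\epsilon_{m-1}$. The expert holds $\sigma$ times the value of $f_i^m$ determined by $u$ and $v$. By Kraft's inequality, the numbers $2^{-1-|u|-|v|}$ sum to at most one. We normalize them to obtain a prior.

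Run exponential weights with $\eta=\epsilon_m^{-2}$ on those steps where $m\in A_i$, and let $P_i^m$ be the resulting position. We claim that
$$\sum_{i:\,m\in A_i}(f_i^m-P_i^m)\Delta s_i\le9\epsilon_m\sum_{I:\,\omega_I>\epsilon_m}\omega_I+13\sum_{i:\,m\in A_i}(\Delta s_i)^2 .\tag{6}$$

In (3) we have $\eta a^2/2\le13$. If $\epsilon_m\ge\omega$, then $f_i^m=0$. Also, the logarithm in (3) is nonnegative, because the prior is symmetric in $\sigma$. This gives (6).

If $\epsilon_m<\omega$, put $W=\epsilon_m^{-1}\sum_{I:\,\omega_I>\epsilon_m}\omega_I$, so that $W>1$. The words of the true path satisfy
$$1+|u|+|v|\le3+9W\le12W .$$
The expert $(1,u,v)$ holds $f_i^m$ and has $\ln(1/\pi)\le9W$. Keeping only this expert in (3) gives (6).

Define $P_i=F_i(\bar s)+\sum_{m\in A_i}P_i^m$. Sum (6) over $m$, using $\sum_{m:\,\epsilon_m<\omega_I}\epsilon_m\le2\omega_I$. The terms $f_i^m\Delta s_i$ with $m\notin A_i$ contribute at most $5\rho$. △

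The following lemma is a variant of the pathwise Doob inequality of Acciaio et al. (2013).

**Lemma 5.** *For every interval $I=(a,b]$ there is a strategy with $|R_i^I|\le4$ such that*
$$\omega_I^2\le\sum_{i\in I}R_i^I\Delta s_i+4\sum_{i\in I}(\Delta s_i)^2 .$$

*Proof.* Let $u_i=\max_{a\le j\le i}s_j-s_i$ and $d_i=s_i-\min_{a\le j\le i}s_j$. Then $u_i=(u_{i-1}-\Delta s_i)^+$ and $d_i=(d_{i-1}+\Delta s_i)^+$. Hence
$$u_i^2+d_i^2\le u_{i-1}^2+d_{i-1}^2+2(d_{i-1}-u_{i-1})\Delta s_i+2(\Delta s_i)^2 .$$
Since $u_a=d_a=0$ and $\omega_I^2=(u_b+d_b)^2\le2(u_b^2+d_b^2)$, we can take $R_i^I=4(d_{i-1}-u_{i-1})$. △

We now finish the proof of Theorem 2. Let $b_0=0$ and $b_i=\max_{j\le i}|\Delta s_j|$. Choose
$$A_i=\{m\ge1:\ b_{i-1}/N<\epsilon_m\le Nb_{i-1}\}.$$
Then $|A_i|\le2h$. We bound $\rho$ in two parts.

The scales $\epsilon_m\le b_{i-1}/N$ sum to at most $2\omega/N$. As $|\Delta s_i|\le\omega$, they contribute at most $2\omega^2$ in total.

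For a fixed $m$ with $\epsilon_m<\omega$, the steps at which $\epsilon_m>Nb_{i-1}$ form an initial segment $1,\dots,\tau$. On this segment
$$\sum_{i\le\tau}|\Delta s_i|\le Nb_{\tau-1}+\omega\le2\omega .$$
Summing over $m$, these terms contribute at most $4\omega^2$.

Thus $\rho\le6\omega^2$, and the right-hand side of (5) is at most $48\sum_I\omega_I^2+26hQ$. Put
$$H_i=P_i+48\sum_{I\ni i}R_i^I .$$
Then $|H_i-F_i(\bar s)|\le5+192(h+1)$. By Lemma 5, the sum in (4) is at most $(192(h+1)+26h)Q$. Theorem 2 follows. △

## 4. A martingale that reports its own past

The usual random walk cannot show that the logarithm in Theorem 2 is needed. Indeed, let $Z$ have independent symmetric increments. Reversing $\Delta Z_i$ preserves the distribution and moves the path by $2|\Delta Z_i|$. So $EF(Z)\Delta Z_i\le E(\Delta Z_i)^2$ for every 1-Lipschitz $F$.

We therefore follow a random walk by a report on what it did. The report is written in the times of the jumps. The signs of the jumps remain free to keep the process a martingale.

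**Theorem 6.** *For every integer $J\ge1$ and every $\gamma>0$ there are an integer $N<2\cdot8^J$, a martingale $Z=(Z_0,\dots,Z_N)$ with $Z_0=0$, and 1-Lipschitz functions $F_1,\dots,F_N$ on $\mathbb R^{N+1}$ with the following properties.*

- *$F_j(z)$ depends only on the differences between $z_j,\dots,z_N$.*
- *$|F_j|\le\gamma/8$ and $|Z_j|\le3J2^J\gamma$ for all $j$.*
- *The quantities $q=EZ_N^2$ and $g=E\sum_jF_j(Z)\Delta Z_j$ satisfy*
$$q=2J\gamma^2,\qquad g\ge\frac J{28}\,q .\tag{7}$$

*Proof.* It suffices to treat $\gamma=1$, and then to pass to $\gamma Z$ and $\gamma F_j(\cdot/\gamma)$.

*The walk.* The first $T=J4^J$ increments are independent and equal $\pm2^{-J}$ with equal probabilities. For each level $m=1,\dots,J$, cut these steps into $J4^m$ segments of length $4^{J-m}$. The *sign* of a segment is the sign of the total increment over it, with zero counted as $+1$. Group the signs of level $m$ into $4^m$ words of length $J$.

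*The report.* To each word we allot, in a fixed order, a frame of $2^J$ further steps. The steps of a frame are indexed by $\{-1,1\}^J$. At the step indexed by the word, the process moves by $\pm2^{-m}$, where $m$ is the level of the word and the sign is a fresh fair coin. At the other steps of the frame it does not move.

Given the past, each increment is symmetric, so $Z$ is a martingale. Its length is
$$N=J4^J+2^J\sum_{m=1}^J4^m<\left(\tfrac12+\tfrac43\right)8^J .$$
Its total variation is $J2^J+2^{J+1}-2\le3J2^J$. The squared increments sum to $J$ over the walk, and to one over the frames of each level. Hence $q=2J$.

*The positions.* For $j\le T$, let $\sigma_m(j)$ be the sign of the level $m$ segment containing step $j$. Put
$$f_j=\sum_{m=1}^J2^{-m}\sigma_m(j).$$
The vector $y=(\Delta Z_t)_{T<t\le N}$ determines the signs of all segments, so $f_j$ is a function of $y$.

Suppose that two possible vectors $y,y'$ give different signs, and let $m$ be the least level at which they do. Then $|f_j(y)-f_j(y')|\le4\cdot2^{-m}$. In some frame of level $m$ the jumps occur at different steps, so $\|y-y'\|_\infty\ge2^{-m}$. Thus $f_j$ is 4-Lipschitz on the set of possible vectors.

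Extend $f_j$ to $\mathbb R^{N-T}$, preserving this constant and the bound $|f_j|\le1$. The map from a path to its increments is 2-Lipschitz, so
$$F_j(z)=\tfrac18f_j\big((\Delta z_t)_{T<t\le N}\big)$$
is 1-Lipschitz. For $j>T$ put $F_j=0$.

*The gain.* The total increment $X$ over a segment of level $m$ has $EX^2=4^{-m}$ and $EX^4\le3(EX^2)^2$. By Hölder's inequality, $E|X|\ge2^{-m}/\sqrt3$. Therefore
$$g\ge\frac18\sum_{m=1}^J2^{-m}\cdot J4^m\cdot\frac{2^{-m}}{\sqrt3}\ge\frac{J^2}{14}=\frac J{28}\,q .$$
This proves (7). △

Together, Theorems 2 and 6 give a martingale inequality of optimal order. A direct use of the Cauchy–Schwarz and Doob inequalities gives only $O(\sqrt n)$ here.

**Corollary 7.** *Let $C_n$ be the least constant such that*
$$E\sum_{i=1}^nF_i(Z_0,\dots,Z_n)\Delta Z_i\le C_n\,EZ_n^2$$
*for all bounded martingales with $Z_0=0$ and all 1-Lipschitz functions $F_i$. Then $C_n=\Theta(\log2n)$.*

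*Proof.* For the upper bound, map the martingale affinely into $[0,1]$, rescaling the $F_i$ accordingly. Keep it constant from step $n$ to the next power of two, and take expectations in (4).

For the lower bound, the choice $F_i=\Delta Z_i$ gives $C_n\ge1$. Theorem 6 gives $C_n\ge J/28$ whenever $n\ge2\cdot8^J$. △

## 5. Competing with Lipschitz insiders

**Theorem 8.** *For every $\lambda>0$ we have $L(1,\lambda)=1+\lambda$. For every $k\ge1$,*
$$1+\frac\lambda{400}\log2k\ \le\ L(k,\lambda)\ \le\ 1+3000\,\lambda\log2k .$$
*The upper bounds are achieved by deterministic strategies.*

*Proof.* In the lower bounds the signal takes finitely many values. We define $D$ at these values and extend it piecewise linearly in $\mathbf x$. This preserves both $|D|\le1$ and the Lipschitz condition in the prices.

*The case $k=1$.* Given $D$, put
$$M_i=D(\mathbf x_i;S_{i-1})+\lambda(1-2S_{i-1}).$$
We have $D_i\Delta S_i\le D(\mathbf x_i;S_{i-1})\Delta S_i+\lambda(\Delta S_i)^2$. By (2), the regret is at most $\lambda/4$. Lemma 1 gives $L(1,\lambda)\le1+\lambda$.

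Conversely, let $1/\delta$ be an even integer with $\lambda\delta\le1$. Let the price be a simple random walk on $\{0,\delta,\dots,1\}$ that always steps inward from the endpoints, and let $\mathbf x_i=S_{i-1}$. Put $D(0;\cdot)=1$ and $D(1;\cdot)=-1$. At the other grid points let $D(\mathbf x;u)$ be $\lambda(u-\mathbf x)$, truncated to $[-1,1]$.

Almost surely, the limiting fraction of time spent at the endpoints is $\delta$. So the average gain of *Trader D* tends to $\delta^2+(1-\delta)\lambda\delta^2$. The gains of *Trader M* at interior points are bounded martingale differences, so the upper limit of his average gain is at most $L\delta^2$. Universality requires $L\ge1+(1-\delta)\lambda$. Now let $\delta\to0$.

*The lower bound for general $k$.* Suppose that $k\ge2\cdot8^J$ with $J\ge1$. Apply Theorem 6 with
$$\gamma=\min\{1/(12J2^J),\,1/\lambda\},$$
so that $|Z_j|\le1/4$ and $|\lambda F_j|\le1$.

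The market consists of cycles of $N+1$ steps. Cycle $t$ starts at a price $p_t\in[1/4,3/4]$, with $p_1=1/2$. For $N$ steps the price follows $p_t+Z_j$, using a fresh copy of $Z$. At the last step the price is *corrected* to $1/2$ if it lies outside $[1/4,3/4]$. Otherwise it stays unchanged.

Let $c_t$ be the absolute size of this last move. Either $c_t=0$ or $c_t>1/4$, so $c_t\le4c_t^2$. Moreover,
$$\left(p_{t+1}-\tfrac12\right)^2+c_t^2=\left(p_t+Z_N-\tfrac12\right)^2=\left(p_t-\tfrac12\right)^2+q+\xi_t,$$
where the $\xi_t$ are bounded martingale differences. Summing over $r$ cycles,
$$\sum_{t=1}^rc_t\le4rq+4\sum_{t=1}^r\xi_t .\tag{8}$$

At step $j\le N$ of a cycle, the signal encodes $j$ and *Trader D* holds $\lambda F_j(Z)$. By the first item of Theorem 6, this is a $\lambda$-Lipschitz function of his window. At the last step, the signal encodes the sign of the correction, and his position equals this sign. This defines $D\in\mathcal D(k,\lambda)$.

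Each signal is determined by the step number and the past prices. Hence the gains of *Trader M* outside the last steps of the cycles are bounded martingale differences. Almost surely, after $r$ cycles,

- *Trader D* has gained $\lambda gr+\sum_tc_t+o(r)$;
- *Trader M* has gained at most $L\sum_tc_t+o(r)$.

By (7) and (8), the difference is at least
$$rq\left(\frac{\lambda J}{28}-4(L-1)^+\right)-o(r).$$
Therefore $L(k,\lambda)\ge1+\lambda J/112$.

Put $a=\log2k$. If $a>400$, take $J=\lfloor(a-2)/3\rfloor$. Then $k\ge2\cdot8^J$ and $J/112\ge(a-5)/336\ge a/400$. If $a\le400$, use $L(k,\lambda)\ge L(1,\lambda)=1+\lambda$.

*The upper bound for general $k$.* Fix $D$, and let $\ell$ be the least power of two with $\ell\ge k$. Consider the overlapping blocks $(j\ell,(j+2)\ell]$ for $j\ge0$. For a step $i$ in the first half of a block, the window of *Trader D* lies inside the block. So $F_i=D_i/\lambda$ is a 1-Lipschitz function of the path of the block, and this function is known once $\mathbf x_i$ is announced. In the second half put $F_i=0$.

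Let $H_i^j$ be the strategy of Theorem 2 for block $j$, and set it to zero outside the block. Here $B\le220\log8k\le660\log2k$. Define
$$M_i=\lambda\sum_jH_i^j+2\lambda B(1-2S_{i-1}).\tag{9}$$
Each step lies in at most two blocks, and in the first half of exactly one. Hence $|M_i|\le1+4\lambda B$.

By (4), the blocks completed by step $n$ contribute at most $2\lambda B\sum_{i\le n}(\Delta S_i)^2$ to
$$\sum_{i\le n}\Big(D_i-\lambda\sum_jH_i^j\Big)\Delta S_i .$$
At most two blocks are in progress, and their contribution is bounded independently of $n$. By (2), the regret of (9) is bounded. Lemma 1 completes the proof. △

**Corollary 9.** *Even for $k=1$, no strategy with bounded positions is universal for all continuous insiders with $|D|\le1$.*

*Proof.* This class contains $\mathcal D(1,\lambda)$ for every $\lambda$. △

The logarithm is needed even without a public signal. To see this, append to $Z$ one fair step of size $\gamma$, which serves as a marker. We still have $|Z_j|\le1/4$, and now $q\le3J\gamma^2$. Every other move of the market has size at most $\gamma/2$ or greater than $1/4\ge2\gamma$.

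If $k\ge2\cdot8^J+2$, every window contains a marker. Two windows that start at different steps of the cycle are then at distance at least $\gamma/4$, while $|F_j-F_{j'}|\le\gamma/4$. Let *Trader D* hold zero at markers and corrections. His position is then a $\lambda$-Lipschitz function of the window alone, and it extends to $[0,1]^k$. The argument above gives $L\ge\lambda g/(4q)\ge\lambda J/168$.

## 6. Competing with an insider who sees the whole future

By Theorem 8, bounded positions cannot give sublinear regret against unlimited foresight. We now show that the average regret decays exponentially with the number of shares, and no faster.

Fix a horizon $n$ and write $S=(S_0,\dots,S_n)$. *Trader D* holds $F_i(S)$, where the $F_i:[0,1]^{n+1}\to[-1,1]$ are 1-Lipschitz functions known to *Trader M*. Define
$$V_n(L)=\sup_F\ \inf_{|M_i|\le L}\ \sup_S\ E\sum_{i=1}^n(F_i(S)-M_i)\Delta S_i ,$$
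where the expectation refers to the randomization of *Trader M*.

**Theorem 10.** *There are absolute constants $c,C>0$ such that for all $n\ge1$ and $L\ge1$,*
$$c\left(\log2n+n2^{-CL}\right)\le V_n(L)\le C\left(\log2n+n2^{-cL}\right).$$

*Proof.* For the upper bound, extend the path by constant prices to length $N=2^h<2n$. Let $0\le J\le h$, and apply Proposition 4 with $A_i=\{1,\dots,J\}$. Then $\rho\le N2^{-J}$. There are fewer than $2N2^{-J}$ dyadic intervals of length at least $2^J$, and for them we use $\omega_I\le1$. For the shorter intervals we use Lemma 5. Put
$$M_i=P_i+18\sum_{I\ni i,\ |I|<2^J}R_i^I+85J(1-2S_{i-1}).$$
Then $|M_i|\le6+157J$. By (5), Lemma 5 and (2), the regret is at most $82n2^{-J}+22J$. If $L\ge6$, take $J=\min\{h,\lfloor(L-6)/157\rfloor\}$. If $L<6$, the strategy $M_i=0$ has regret at most $n$.

For the lower bound, first let $S_1$ be uniform on $\{0,1\}$, let the price then stay constant, and put $F_1=\Delta S_1$. This gives $V_n(L)\ge1/4$.

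Next, use the cycles from the proof of Theorem 8 with $\lambda=1$ and $\gamma=1/(12J2^J)$. *Trader D* now holds zero at the corrections. Run $r=\lfloor n/(2\cdot8^J)\rfloor$ cycles, and keep the price constant afterwards. Since $q=1/(72J4^J)\ge8^{-J}/36$,
$$rq\ge n64^{-J}/144\qquad\text{if }r\ge1 .\tag{10}$$

Take $J=\lceil140L\rceil$, so that $g\ge5Lq$. By (8), the expected regret is at least $r(g-4Lq)\ge rq$. Hence $V_n(L)\ge n64^{-J}/144$ if $r\ge1$. If $r=0$, the same bound follows from $V_n(L)\ge1/4$.

Finally, let $n\ge64$ and take $J=\lfloor\log_{64}n\rfloor$. Then $r\ge1$, and $rq\ge1/144$ by (10). When a correction is first called for, freeze the price instead of correcting it. The price is now a martingale, so *Trader M* has expected gain zero.

Let $\tau\le r$ be the number of cycles played. By Wald's identities, *Trader D* has expected gain $gE\tau$, and
$$qE\tau=E\left(S_n-\tfrac12\right)^2\ge\tfrac1{16}\Pr\{\tau<r\}.$$
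Also $qE\tau\ge rq\Pr\{\tau=r\}$. One of these two probabilities is at least $1/2$, so $qE\tau\ge1/288$. By (7), $V_n(L)\ge J/(28\cdot288)$.

The three lower bounds together prove the claim. △

## 7. Competing with insiders from RKHS

Let $\mathcal F$ be the RKHS on $[0,1]^k$ with the Gaussian kernel $\exp(-\|u-v\|_2^2/k)$. With this scaling, the functions in its unit ball are $\sqrt2$-Lipschitz for every $k$. For this smaller class, the number of shares need not grow with the window.

**Theorem 11.** *Consider the continuous insiders with $|D|\le1$ and $\|D(\mathbf x;\cdot)\|_{\mathcal F}\le\lambda$ for all $\mathbf x$. For every $k$, some deterministic strategy with $|M_i|\le1+60\lambda$ is universal for this class.*

*Proof.* Use the blocks and functions $F_i$ from the upper bound of Theorem 8, with $\ell=k$. By (9) and Lemma 1, it suffices to prove (4) with $B=15$. We first represent all the $F_i$ of a block by a single feature map.

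Let $\varphi$ be the canonical feature map of $\kappa(a,b)=e^{-(a-b)^2/k}$. Put
$$\beta(a)=1-\kappa(a,s_0),\qquad\psi(a)=\big(\varphi(a),\sqrt k\,\beta(a)\big),\qquad\Psi(s)=\bigotimes_{t=1}^{2k}\psi(s_t).$$
The vector $\theta=(\varphi(s_0),1/\sqrt k)$ satisfies $\langle\theta,\psi(a)\rangle=1$ for all $a$. Represent $F_i$ in the $k$ factors of its window, and take $\theta$ in the other $k$ factors. This gives
$$F_i(s)=\langle w_i,\Psi(s)\rangle,\qquad\|w_i\|^2\le(1+1/k)^k<3 ,$$
with $w_i=0$ in the second half of the block. Since $0\le\beta(s_t)\le\omega^2/k$ and $\omega\le1$,
$$\|\Psi(s)-\Psi(\bar s)\|^2=\prod_t\big(1+k\beta(s_t)^2\big)+1-2\prod_t\big(1-\beta(s_t)\big)\le e^{2\omega^2}-1+4\omega^2\le16\omega^2 .$$

Let $W_i=\sum_{j\le i}w_j\Delta s_j$ and $U(W)=\max_{\|v\|\le1}(\langle v,W\rangle-\|v\|^2/2)$. Then
$$\sum_i(F_i(s)-F_i(\bar s))\Delta s_i\le4\omega\|W_{2k}\|\le2\omega^2+4U(W_{2k}).$$
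The gradient of $U$ is the projection onto the unit ball, which is nonexpansive. Hence
$$U(W_{2k})\le\sum_i\langle\nabla U(W_{i-1}),w_i\rangle\Delta s_i+\tfrac32Q .$$
Let $I$ be the whole block. By Lemma 5, the strategy
$$H_i=F_i(\bar s)+2R_i^I+4\langle\nabla U(W_{i-1}),w_i\rangle$$
satisfies $|H_i-F_i(\bar s)|\le8+4\sqrt3<15$, and the sum in (4) is at most $14Q$. △

## 8. Conclusion

Universal trading survives when the competitor alone knows future prices, but it requires leverage. Mere continuity of the competitor is not enough. For a $\lambda$-Lipschitz competitor, one future price costs exactly $\lambda$ additional shares, and $k$ future prices cost $\Theta(\lambda\log2k)$. For the Gaussian RKHS the cost is bounded in $k$.

We have not optimized the constants, and the strategy of Theorem 2 uses exponentially many experts. It remains open whether an efficient strategy achieves the same order. It is also open what leverage is needed when the Lipschitz condition is taken in the Euclidean norm.
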